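\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Bin}{Bin}

\title{RankClass: The Bayes Rule for Mean Dice and Mean IoU\\ when Absent Classes Are Skipped}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dice and IoU scores are often averaged over only those classes that occur in the ground truth or in the prediction. The prediction then affects the denominator of the average, and the class-by-class Bayes rule of RankSEG no longer applies. We find the Bayes rule for this metric when the $K$ classes are conditionally independent, with arbitrary dependence among the pixels of each class. Every class-by-class rule has worst-case excess risk at least $1/5$, and no fixed ranking of the classes is optimal. Nevertheless, the optimal set of classes is the top of a ranking that depends on one scalar, the total value of that same set. This leaves at most $K(K+1)/2$ candidates and yields an exact, nearly quadratic algorithm, \textit{RankClass}. The theorem applies with no independence assumption inside an image when scores are averaged over test images, as in nnU-Net. For weighted classes, we prove that the harmonic mean of the random denominator is submodular and obtain an exact algorithm again. For softmax outcomes, \textit{RankClass} has excess risk at most $4/\mu$, where $\mu$ is the expected number of classes present, and attaining $c/\mu$ is NP-hard for some constant $c>0$.
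\end{abstract}

\section{Introduction}
A segmentation with several classes makes two decisions for each image: which classes to report, and which pixels to give to each of them. This paper concerns the first decision.

Let $\mb X\in\mathbb R^d$ be an image and $\mb Y_k\in\{0,1\}^d$ the true mask of class $k\in[K]=\{1,\dots,K\}$. A prediction is a tuple $\bD=(\bD_1,\dots,\bD_K)$ of masks, which may be empty and may overlap. A mask $\bd$ is scored against the truth $\mb y$ by the Dice or the IoU score,
\[
s(\mb y,\bd)=\frac{2\mb y^\intercal\bd}{\|\mb y\|_1+\|\bd\|_1}
\qquad\text{or}\qquad
s(\mb y,\bd)=\frac{\mb y^\intercal\bd}{\|\mb y\|_1+\|\bd\|_1-\mb y^\intercal\bd}.
\]
We set $0/0=0$ throughout. All our results hold for both scores.

For conditionally independent pixels, \citet{dai2023} maximize the expected score by ranking the pixel probabilities and choosing a volume (\textit{RankDice} and \textit{RankIoU}). For a mean over classes with \emph{fixed} weights, their Lemma 6 shows that one may do this separately for each class (\textit{mRankDice}). Their experiments use other weights, given in their Section 3.1: a class that is neither present nor predicted is left out of the mean. Write
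\[
Z_k=\mb 1(\mb Y_k\neq\mb 0),\qquad A(\bD)=\{k:\bD_k\ne\mb 0\},\qquad U_A=|A|+\sum_{k\notin A}Z_k .
\]
With those weights, the expected metric at an image $\mb x$ is
\begin{equation}\label{eq:M}
M(\bD\mid\mb x)=\E\Big(\frac{\sum_{k=1}^K s(\mb Y_k,\bD_k)}{U_{A(\bD)}}\ \Big|\ \mb X=\mb x\Big).
\end{equation}
Reporting a doubtful class may now dilute the scores of all the others, so \eqref{eq:M} does not separate over classes. We ask what its Bayes rule is, and whether that rule can be found without trying all $2^K$ sets of classes.

\subsection{Existing methods}
\noindent\textbf{Evaluation conventions.} The average in \eqref{eq:M} is the per-image convention of \citet{csurka2013}. \citet{wang2023} observe that it penalizes a few stray pixels heavily, and propose to skip every class missing from the ground truth, which makes the denominator independent of the prediction. The nnU-Net evaluation skips the same image--class pairs as \eqref{eq:M}, but averages over images first \citep[Section S12]{isensee2026}.

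\noindent\textbf{Exact rules.} For independent labels, ranking by probability is optimal for the F-measure \citep{lewis1995,ye2012} and for the Jaccard index \citep{li2009,natarajan2016,dai2023}. The Jaccard result is the case $d=1$ of \eqref{eq:M}, in which a class is described by one probability. For $d>1$ a class has two separate features, its chance of being present and how well it can be delineated, and that result no longer orders the classes. \citet{dembczynski2011} maximize the F-measure under dependence with one ranking for each size of the prediction. They rely on the objective being additive once the size is fixed, which is false for \eqref{eq:M}.

\noindent\textbf{Approximate rules.} \citet{nowozin2014} and \citet{wang2025} replace a random denominator by its mean. \citet{wang2026} do so for dependent pixels, and treat the resulting volume-dependent ranking by a fixed-point iteration. Applied to \eqref{eq:M}, the replacement gives a fixed ranking of the classes, whose worst-case error we determine in Lemma \ref{lem:fixed}.

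We know of no earlier treatment of the Bayes rule of \eqref{eq:M} when both $d$ and $K$ exceed one.

\subsection{Our contribution}
Let $\mu=\mu(\mb x)$ be the conditional expectation of the number of classes present.
\begin{enumerate}
\item For conditionally independent classes, we show that the Bayes rule selects classes by a ranking with one parameter (Theorem \ref{thm:bayes}). The selection can be computed exactly in $O(K^2\log^3K)$ operations (Theorem \ref{thm:alg}).
\item For weighted classes, we reduce the selection to submodular minimization (Theorem \ref{thm:sub}). This also gives the IoU-optimal mask for independent regions of unequal sizes.
\item For multiclass outcomes, we show that the best excess risk attainable in polynomial time is of order $1/\mu$, unless $\mathrm P=\mathrm{NP}$, and that our rule attains it (Theorem \ref{thm:multi}).
\item We show that class-wise rules lose a constant and fixed rankings lose order $1/\mu$ (Lemmas \ref{lem:classwise} and \ref{lem:fixed}). We also bound the excess risk of the plug-in rule (Theorem \ref{thm:risk}).
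\end{enumerate}
All proofs are in the appendices.

\section{RankClass}
From now on we condition on $\mb X=\mb x$ and usually drop $\mb x$ from the notation. The \emph{excess risk} of a prediction is $\cE(\bD)=\max_{\bD'}M(\bD')-M(\bD)$. We say that \emph{the classes are independent} if $\mb Y_1,\dots,\mb Y_K$ are mutually independent given $\mb X$. This holds in the multilabel model whose negative log-likelihood is the binary cross-entropy. It places no restriction on the pixels within one mask.

\subsection{Bayes segmentation rule}
Define the \emph{value} and the \emph{absence probability} of class $k$ by
\[
v_k=\max_{\bd\neq\mb 0}\E\, s(\mb Y_k,\bd),\qquad w_k=\PP(\mb Y_k=\mb 0).
\]
Then $\mu=\sum_k(1-w_k)$ and $v_k\le1-w_k$. Moreover, $v_k>0$ exactly on $\cK=\{k:w_k<1\}$. We assume $\cK\ne\emptyset$, since otherwise every prediction scores zero. For a nonempty set $A$ of classes, put
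\[
V(A)=\sum_{k\in A}v_k,\qquad g(A)=\E\frac1{U_A},\qquad F(A)=V(A)\,g(A),
\]
and let $F(\emptyset)=0$. Finally, define the \emph{cost} of a class $k\in\cK$ at level $t\ge0$ by
\begin{equation}\label{eq:cost}
r_k(t)=w_k\Big(\frac{t}{v_k}-1\Big).
\end{equation}

\begin{theorem}[The Bayes rule]\label{thm:bayes}
Suppose that the classes are independent. A prediction $\bD$ maximizes $M$ if and only if $A(\bD)$ maximizes $F$ and $\E\,s(\mb Y_k,\bD_k)=v_k$ for every $k\in A(\bD)$. Every maximizer $A$ of $F$ is a nonempty subset of $\cK$ and satisfies
\begin{equation}\label{eq:rank}
r_k\big(V(A)\big)<r_l\big(V(A)\big)\qquad\text{for all }k\in A\text{ and }l\in\cK\setminus A.
\end{equation}
\end{theorem}

Thus the Bayes rule keeps the optimal mask of each class that it reports, and reports the cheapest classes. The costs must be read at the unknown level $V(A)$. However, they are straight lines in $t$, so only a few rankings can occur.

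The proof compares $A$ with the sets obtained by deleting or adding one class. Deletions bound the costs inside $A$ from above, and additions bound the costs outside $A$ from below. These bounds involve different Poisson-binomial distributions. An inequality for reciprocal moments (Lemma \ref{lem:key}) shows that they never overlap, and the term $-w_k$ in \eqref{eq:cost} is what makes this comparison work.

\begin{remark}[Comparison with ranking by probability]
If $d=1$, then $v_k=1-w_k$ and $r_l(t)-r_k(t)=(v_l-v_k)\big(1-t/(v_kv_l)\big)$. Since $V(A)\geq v_kv_l$ for $k\in A$, \eqref{eq:rank} forces $v_l<v_k$. This recovers the known rule for the Jaccard index.

For a contrasting example, take three classes with $(v,w)$ equal to $(0.6,0)$, $(0.25,0.75)$ and $(0.004,0.01)$. Class 1 is certainly present and is always worth reporting. On $\{1\}$, $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$, the values of $6F$ are $1.665$, $1.7085$, $1.661$ and $1.708$. The Bayes rule takes class 2 and omits class 3, although class 3 is more likely to be present and has the larger ratio $v/w$.
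\end{remark}

\begin{remark}[Averaging over test images]\label{rk:batch}
Consider $n$ independent test cases, and allow the predictions to depend on all $n$ images. Fix a class, and average its score over the images in which it is present or predicted, as nnU-Net does. This is \eqref{eq:M} with images in the role of classes. The true masks are automatically independent given the images. Theorem \ref{thm:bayes} therefore gives the Bayes rule of this score \emph{for every distribution of an image and its labels}. When overlaps are allowed, applying it to each class maximizes any fixed-weight mean of these scores.
\end{remark}

\subsection{Proposed framework}
Theorem \ref{thm:bayes} suggests the following plug-in procedure, which we call \textit{RankClass}.

\noindent\textbf{Step 1 (Probability estimation):} Estimate $p_{jk}(\mb x)=\PP(Y_{jk}=1\mid\mb x)$, the probability of class $k$ at pixel $j$, by $\widehat q_{jk}(\mb x)$, using a strictly proper loss.

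\noindent\textbf{Step 2 (Class-specific masks):} Run the exact \textit{RankDice} or \textit{RankIoU} algorithm on each class. Keep its mask $\widehat\bd_k$ and the maximal score $\widehat v_k$, and set $\widehat w_k=\prod_j(1-\widehat q_{jk}(\mb x))$.

\noindent\textbf{Step 3 (Class selection):} Find a maximizer $\widehat A$ of $F$ for the inputs $(\widehat v_k,\widehat w_k)$. Output $\widehat\bd_k$ for $k\in\widehat A$, and the empty mask for the other classes.

Steps 1 and 2 treat the pixels as independent. Step 3 needs only a mask and two numbers for each class, so any other model of the masks may supply them.

\subsection{Scalable computing schemes}
To carry out Step 3, sort the classes in $\cK$ by $r_k(0)$, breaking ties by slope. Then let $t$ increase, and swap two adjacent classes whenever their lines cross. Evaluate $F$ on every prefix of the initial order, and on the one prefix changed by each swap. Return the best set found.

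\begin{theorem}[Exact class selection]\label{thm:alg}
The sweep examines at most $K(K+1)/2$ sets, including every maximizer of $F$. Given $(v_k,w_k)_{k\le K}$, it takes $O(K^3)$ arithmetic operations by direct recursion, and $O(K^2\log^3K)$ with the fast Fourier transform.
\end{theorem}

The cost of this step does not depend on $d$. Some implementations award the score one when nothing is present or predicted. That convention only changes $F(\emptyset)$ to $\prod_kw_k$, and so adds one candidate.

\section{Class weights and multiclass outcomes}
\subsection{Custom class weights}
Give class $k$ a positive integer weight $\alpha_k$, and take the weighted mean of the scores over the classes that are present or predicted. For independent classes, the factorization in the proof of Theorem \ref{thm:bayes} reduces the problem to maximizing $V_\alpha(A)/H_\alpha(A)$ over nonempty $A\subseteq\cK$, where
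\[
V_\alpha(A)=\sum_{k\in A}\alpha_kv_k,\qquad
H_\alpha(A)=\Big(\E\frac{1}{\sum_{k\in A}\alpha_k+\sum_{k\notin A}\alpha_kZ_k}\Big)^{-1}.
\]
The argument for \eqref{eq:rank} uses the fact that all classes move the denominator by the same amount. With unequal weights we use a different property of the harmonic mean $H_\alpha$.

\begin{theorem}[Submodularity]\label{thm:sub}
If the classes are independent and $A\cap B\neq\emptyset$, then
\[
H_\alpha(A\cup B)+H_\alpha(A\cap B)\le H_\alpha(A)+H_\alpha(B).
\]
A maximizer of $V_\alpha/H_\alpha$ can be found with $O(K^2)$ submodular minimizations, and hence in a number of arithmetic operations polynomial in $K$ and $\sum_k\alpha_k$.
\end{theorem}

This differs from the known submodularity of the IoU loss in the set of errors. As a function of the predicted set, IoU is neither submodular nor supermodular \citep{berman2018}.

\begin{remark}[IoU for independent regions]
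Suppose a binary image is divided into regions of sizes $\alpha_1,\dots,\alpha_K$, each of which is wholly foreground or wholly background, independently of the others. \citet{bertels2019} use such a model to study soft-Dice. For each realization, the IoU is linear or convex in the number of pixels predicted from any one region. Some optimal mask is therefore a union of regions, and its expected IoU is $V_\alpha/H_\alpha$ with $v_k=1-w_k$. Theorem \ref{thm:sub} finds it in time polynomial in the number of pixels. For unsmoothed IoU, this extends Lemma 13 of \citet{dai2023}, in which all regions have size one.
\end{remark}

\subsection{Multiclass outcomes}
In the \emph{multiclass model}, which corresponds to a softmax output, the pixels have conditionally independent labels $L_j\in[K]$, and $Y_{jk}=\mb 1(L_j=k)$. Each mask still has independent pixels, so Step 2 is valid. The classes, however, compete for pixels and are dependent.

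\begin{theorem}[The polynomial-time limit]\label{thm:multi}
In the multiclass model, the following hold.
\begin{enumerate}
\item[(i)] RankClass, run on the true probabilities, has excess risk at most $4/\mu$.
\item[(ii)] There is an absolute constant $c>0$ for which it is NP-hard, given $d$, $K$ and rational probabilities $(p_{jk})$, to find a prediction with excess risk at most $c/\mu$. This remains true when $\mu$ is required to exceed any given constant.
\end{enumerate}
\end{theorem}

Overlaps are allowed in (ii), so the hardness does not come from assigning contested pixels. With fixed weights, the same model is solved by \textit{mRankDice}. With skipped pairs and averaging over images, it is solved by Remark \ref{rk:batch}. It becomes hard when pairs are skipped and the average is taken over classes.

\section{Theory}
\subsection{Calibrated segmentation}
Following \citet{dai2023}, we call a method \emph{calibrated} on a family of distributions if its population version has zero excess risk on each of them. We compare \textit{RankClass} with two simpler kinds of method.

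\begin{definition}
A method is \emph{class-wise} if its mask $\bD_k$ is a function of $k$ and of the conditional law of $\mb Y_k$ alone. A \emph{fixed ranking} is a total order on the laws of one mask. A \emph{top set} of this ranking is a set of classes that contains every class ranked strictly ahead of one of its members.
\end{definition}

Thresholding is class-wise. So is \textit{mRankDice} with any smoothing parameter, even if it is followed by the removal of small or low-confidence masks.

\begin{lemma}[Class-wise methods]\label{lem:classwise}
Over distributions with independent classes and pixels, the supremum of the excess risk of unsmoothed mRankDice is at least $1-1/K$. If $K=10n$, every class-wise method has excess risk at least $1/5$ on some such distribution with $\mu\ge n$.
\end{lemma}

\begin{lemma}[Fixed rankings]\label{lem:fixed}
For independent classes, ranking by decreasing $v_k/w_k$ always gives a top set $A$ with $\max F-F(A)\le1/\mu$. Conversely, there are constants $c>0$ and $d$ with the following property. For every fixed ranking, there are distributions with independent classes and pixels, and arbitrarily large $\mu$, on which every top set $A$ has $\max F-F(A)\ge c/\mu$.
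\end{lemma}

Most of the worst-case gain therefore comes from selecting the classes jointly. The moving ranking \eqref{eq:cost} removes a remaining error of order $1/\mu$, which no fixed ranking can remove.

\subsection{Excess risk bounds}
\begin{theorem}\label{thm:risk}
Suppose that all the $Y_{jk}$ are independent given $\mb X$. Let $\widehat\bD$ be the output of Steps 1--3, and let $\eta(\mb x)=\sum_{j,k}|\widehat q_{jk}(\mb x)-p_{jk}(\mb x)|$. Then
\[
\E_{\mb X}\,\cE(\widehat\bD)\le\E_{\mb X}\Big[\min\Big(2,\frac5{\mu(\mb X)}\Big)\eta(\mb X)\Big]
\qquad\text{and}\qquad
\E_{\mb X}\,\cE(\widehat\bD)\le\sqrt{2\,\cE_{\rm CE}},
\]
where $\cE_{\rm CE}$ is the excess risk of the binary cross-entropy summed over pixels and classes. In particular, RankClass with a strictly proper loss is calibrated on this family.
\end{theorem}

Although the classes are coupled, the first bound is governed by the estimation error per class present.

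\section{Conclusions and future work}
\noindent\textbf{Summary.} Skipping absent classes adds a selection problem to segmentation. For independent classes, or for averages over test images, it is solved exactly by sweeping the costs $w_k(t/v_k-1)$. With class weights, it is solved by submodular minimization. For multiclass outcomes, the sweep has the best order of excess risk available in polynomial time, unless $\mathrm P=\mathrm{NP}$.

\noindent\textbf{Limitation and future work.} (i) We treat unsmoothed scores. With smoothing, a missed class earns a positive score and our factorization fails. (ii) Our algorithms allow overlapping masks. (iii) We report no experiments. The product formula for $\widehat w_k$ may be poor when pixels are strongly dependent, so in practice the absence probabilities may need a separate estimator.

\appendix
\section{Technical proofs}
We write $A+l$ for $A\cup\{l\}$ and $A-k$ for $A\setminus\{k\}$. Let
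\[
\mu_A=\E U_A=\mu+\sum_{k\in A}w_k .
\]
For $A\neq\emptyset$ and $U=U_A$, we have $1/U=1/\mu_A-(U-\mu_A)/\mu_A^2+(U-\mu_A)^2/(U\mu_A^2)$. Hence, for any bounded random variable $N$,
\begin{equation}\label{eq:expand}
\E\frac NU=\frac{\E N}{\mu_A}-\frac{\Cov(N,U)}{\mu_A^2}+\frac{1}{\mu_A^2}\,\E\Big[\frac NU(U-\mu_A)^2\Big].
\end{equation}
If the classes are independent, then $\Var U\le\mu_A$. Taking $N$ to be a constant $a\in[0,|A|]$ gives
\begin{equation}\label{eq:sandwich}
\frac a{\mu_A}\le a\,g(A)\le\frac a{\mu_A}+\frac1\mu .
\end{equation}

\subsection{Proof of Theorem \ref{thm:bayes}}
Let $A=A(\bD)$ be nonempty. The numerator in \eqref{eq:M} depends only on the masks of the classes in $A$, and $U_A$ depends only on the others. Therefore
\[
M(\bD)=g(A)\sum_{k\in A}\E\,s(\mb Y_k,\bD_k)\le F(A),
\]
with equality exactly when each of these masks attains $v_k$. The empty prediction has $M=0=F(\emptyset)$. This proves the first statement.

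Now let $A$ maximize $F$, and put $V=V(A)$. Since $\cK\neq\emptyset$, we have $F(A)>0$. Deleting a class with $w_k=1$ would keep $V$ and lower $U_A$ by one, so $A\subseteq\cK$. Adding a class with $w_l=0$ would raise $V$ and keep $U_A$. Thus $0<w_l<1$ for every $l\in\cK\setminus A$.

For $B\subseteq\cK$ with $|B|\ge2$, define
\begin{equation}\label{eq:rho}
h(B)=\E\frac1{U_B(U_B-1)},\qquad \rho(B)=\frac{g(B)}{h(B)}\ge1.
\end{equation}
If $k\in B$, then $U_{B-k}=U_B-(1-Z_k)$, and $Z_k$ is independent of $U_B$. So $g(B-k)=g(B)+w_kh(B)$, and
\begin{equation}\label{eq:flip}
F(B)-F(B-k)=v_kg(B)-w_k\big(V(B)-v_k\big)h(B)=v_kh(B)\big[\rho(B)-r_k(V(B))\big].
\end{equation}
Take $l\in\cK\setminus A$ and apply \eqref{eq:flip} to the element $l$ of $B=A+l$. The left side is nonpositive, and $r_l(V+v_l)=r_l(V)+w_l$. Hence
\[
r_l(V)\ge\rho(A+l)-w_l .
\]
If $A=\{k\}$, then $r_k(V)=0<1-w_l\le r_l(V)$. If $|A|\ge2$, apply \eqref{eq:flip} to $B=A$ and use Lemma \ref{lem:key}. For every $k\in A$, this gives
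\[
r_k(V)\le\rho(A)<\rho(A+l)-w_l\le r_l(V).\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:alg}}
Discard the classes outside $\cK$. When several lines meet at a point, reorder them by slope through adjacent swaps. Each pair is swapped at most once, and a priority queue of adjacent crossing times produces all swaps in $O(K^2\log K)$ operations. For every $t\ge0$, one of the orders produced is sorted by $r_k(t)$. Because \eqref{eq:rank} is strict, a maximizer $A$ is a prefix of \emph{every} order that is sorted at $t=V(A)$. There are at most $K$ initial prefixes, and a swap at positions $m,m+1$ changes only the prefix of length $m$. This gives the bound $K+\binom K2$.

For the direct recursion, store for each $m$ the value of the prefix $A$ of length $m$ and the polynomial $G_m(z)=\prod_{k\notin A}(w_k+(1-w_k)z)$. Then $g(A)=\sum_i[z^i]G_m(z)/(m+i)$. After a swap, $V(A)$ is updated in constant time, and the new $G_m$ is $G_{m+1}$ times one linear factor. Each candidate thus costs $O(K)$ operations.

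For the faster bound, we use divide and conquer over the sequence of updates. For each $m$, list the successive prefixes of length $m$. Consecutive sets differ in two elements. Cut these lists into blocks of at most $K$ sets, which gives $O(K)$ blocks in total. For an interval $I$ of a block, let $S_I$ be the set of classes whose membership varies within $I$, so $|S_I|\le2|I|$. Let $R_I$ be the contribution of all other classes to $U_A$; it is the same for every set $A$ in $I$. With $\psi(0)=0$ and $\psi(i)=1/i$ for $i\ge1$, define the table
\[
T_I(u)=\E\,\psi(R_I+u),\qquad u=0,\dots,|S_I| .
\]
The law of a sum of $b$ independent Bernoulli variables is computed in $O(b\log^2b)$ operations by FFT multiplication along a balanced tree. The table of a whole block therefore costs $O(K\log^2K)$. If $I'$ is one half of $I$, then $R_{I'}-R_I$ is a sum of $|S_I|-|S_{I'}|$ independent, possibly constant, Bernoulli variables, and is independent of $R_I$. Hence
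\[
T_{I'}(u)=\sum_{i=0}^{|S_I|-|S_{I'}|}\PP(R_{I'}-R_I=i)\,T_I(u+i).
\]
Computing this law and this cross-correlation costs $O(|I|\log^2K)$. For $I=\{A\}$ we have $T_I(0)=g(A)$. There are $O(\log K)$ levels, so each block costs $O(K\log^3K)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sub}}
We use the FKG inequality \citep{fkg1971}. If a probability mass function $Q$ on $\{0,1\}^K$ satisfies $Q(z\vee z')Q(z\wedge z')\ge Q(z)Q(z')$ for all $z,z'$, then any two nonincreasing functions have nonnegative covariance under $Q$.

Fix a class $k_0$. For $a\in[0,1]^K$ with $a_{k_0}=1$, put
\[
B_k=\alpha_k(1-Z_k),\qquad U=\sum_k(\alpha_kZ_k+a_kB_k)>0,\qquad H(a)=1/\E(1/U).
\]
At the indicator vector of a set $A\ni k_0$, this equals $H_\alpha(A)$. Define the probability mass function $Q(z)=H(a)\PP(Z=z)/U(z)$. Differentiating twice gives
\[
\frac{\partial^2H}{\partial a_k\partial a_l}
=-2H^2\,\E\frac{B_kB_l}{U^3}+2H^3\,\E\frac{B_k}{U^2}\,\E\frac{B_l}{U^2}
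=-2H\Cov_Q\Big(\frac{B_k}U,\frac{B_l}U\Big).
\]
The function $U(z)$ is affine and nondecreasing. The pair $U(z\vee z'),U(z\wedge z')$ therefore has the same sum as the pair $U(z),U(z')$, and is at least as far apart, so its product is no larger. The product law of $Z$ satisfies the FKG condition with equality, and hence $Q$ satisfies it. Each $B_k/U$ is nonincreasing in $z$, so all mixed derivatives of $H$ are nonpositive. Integrating over two-dimensional faces of the cube shows that $H_\alpha$ is submodular on the sets containing $k_0$. Choosing $k_0\in A\cap B$ proves the stated inequality.

For each $k_0\in\cK$, run the iteration of \citet{dinkelbach1967} on the subsets of $\cK$ that contain $k_0$. Start from $A_0=\{k_0\}$. Given $A_i$, put $\lambda_i=V_\alpha(A_i)/H_\alpha(A_i)$, and let $A_{i+1}$ minimize the submodular function $H_\alpha-V_\alpha/\lambda_i$. If the minimum is zero, then $A_i$ is optimal among these sets. Otherwise $\lambda_{i+1}>\lambda_i$.

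The minimizers are nested, by the usual argument of \citet{topkis1978}. Let $A$ and $B$ be minimizers for $\lambda<\lambda'$, respectively. Comparing $A$ with $A\cup B$, and $B$ with $A\cap B$, gives
\[
0\le H_\alpha(A)+H_\alpha(B)-H_\alpha(A\cup B)-H_\alpha(A\cap B)\le\Big(\frac1{\lambda'}-\frac1\lambda\Big)V_\alpha(B\setminus A).
\]
Thus $B\subseteq A$. The sets $A_1,A_2,\dots$ shrink strictly until termination, so each $k_0$ needs at most $K+1$ minimizations. Each minimization takes polynomially many operations and function evaluations \citep{schrijver2000}. One evaluation costs $O(K\sum_k\alpha_k)$ by convolution. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:multi}(i)}
Fix $\bD$ with $A=A(\bD)\ne\emptyset$. Put $N=\sum_{k\in A}s(\mb Y_k,\bD_k)$, $U=U_A$ and $J=N/U\in[0,1]$. Let $\nu=\mu_A-|A|$ and $\lambda(\bD)=\E N/\mu_A$. For the empty prediction, set $\lambda=0$.

For $k\neq l$, we have $\PP(Z_k=Z_l=0)=\prod_j(1-p_{jk}-p_{jl})\le w_kw_l$. Thus $\Cov(Z_k,Z_l)\le0$ and $\Var U\le\nu$.

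Next we show that $\Var N\le2|A|$. For $k\in A$, let $D_{jk}$ be the change in $s(\mb Y_k,\bD_k)$ when $Y_{jk}$ is switched from 0 to 1. It is independent of $Y_{jk}$. On the event $Y_{jk}=1$, direct subtraction gives $|D_{jk}|\le2/(\|\mb Y_k\|_1+\|\bD_k\|_1)$ for Dice and $|D_{jk}|\le1/\|\mb Y_k\|_1$ for IoU. In both cases,
\[
\sum_jY_{jk}D_{jk}^2\le\frac{4\|\mb Y_k\|_1}{(\|\mb Y_k\|_1+1)^2}\le1 .
\]
Let $N^{(j)}$ be the value of $N$ after $L_j$ is resampled independently. The Efron--Stein inequality \citep{steele1986} states that $\Var N\le\frac12\sum_j\E(N-N^{(j)})^2$. Resampling changes at most two masks, so $(N-N^{(j)})^2$ is at most twice the sum of the squared changes of the individual scores. Hence
\[
\Var N\le\sum_{k\in A}\sum_j2p_{jk}(1-p_{jk})\E D_{jk}^2\le2\sum_{k\in A}\E\sum_jY_{jk}D_{jk}^2\le2|A|.
\]

The identity $\mu_A(J-\lambda(\bD))=(N-\E N)-J(U-\mu_A)$ shows that $J$ has standard deviation at most $(\sqrt{2|A|}+\sqrt\nu)/\mu_A$. Also, $M(\bD)-\lambda(\bD)=-\Cov(J,U)/\mu_A$. Using $\sqrt{2|A|\nu}\le|A|+\nu/2$, we obtain
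\[
|M(\bD)-\lambda(\bD)|\le\frac{\sqrt{2|A|\nu}+\nu}{\mu_A^2}\le\frac3{2\mu}.
\]
Let $M^\perp$ be the metric when the masks keep their laws but are made independent. By \eqref{eq:sandwich}, $\lambda\le M^\perp\le\lambda+1/\mu$. The output $\widehat\bD$ of \textit{RankClass} maximizes $M^\perp$. For every $\bD$, therefore,
\[
M(\bD)\le M^\perp(\bD)+\frac3{2\mu}\le M^\perp(\widehat\bD)+\frac3{2\mu}\le\lambda(\widehat\bD)+\frac5{2\mu}\le M(\widehat\bD)+\frac4\mu.\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:multi}(ii)}
There is an $\epsilon_0>0$ such that finding a cut of at least $1-\epsilon_0$ times the maximum size in a simple 3-regular graph is NP-hard \citep{berman1999,alimonti2000}. Take such a graph on $n$ vertices, and let $\cut(A)$ count the edges leaving a vertex set $A$. Put $m=Cn$, where the integer $C\ge100$ is chosen at the end. All constants in $O(\cdot)$ are absolute.

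\smallskip\noindent\textbf{The instance.} There is one class for each vertex. There are also $m$ \emph{sure} classes, one of which is the background. For a parameter $\theta\in[2/5,1/2]$, the independent pixels are as follows.
\begin{itemize}
\item Each vertex $u$ has a private pixel, labelled $u$ with probability $\theta$ and background otherwise.
\item Each edge has a pixel, labelled by each endpoint with probability $1/10$ and background otherwise.
\item The background has $m^2$ deterministic pixels. Every other sure class has one.
\end{itemize}
Every vertex class has absence probability $w=0.729(1-\theta)$, and $\mu=m+n(1-w)$. Let $S_u$ be the score of class $u$ when its mask is its private pixel. Put $\phi(i)=2/(2+i)$ for Dice and $\phi(i)=1/(1+i)$ for IoU. By Jensen's inequality,
\[
v:=\E S_u=\theta\,\E\phi(\Bin(3,0.1))\in[\theta\phi(0.3),\theta].
\]

\smallskip\noindent\textbf{Reduction to a choice of vertices.} Any other nonempty mask for $u$ has expected score at most $v-0.01$. Indeed, another single pixel scores at most $0.1$. A mask of $\tau\ge2$ pixels has expected overlap at most $\theta+0.1(\tau-1)$. Its IoU is at most the overlap divided by $\tau$, and its Dice is at most twice the overlap divided by $\tau+1$. The expectations are thus at most $(\theta+0.1)/2$ and $2(\theta+0.1)/3$. For $\theta\ge2/5$, these lie more than $0.01$ below $\theta/1.3$ and $2\theta/2.3$, respectively.

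For a vertex set $A$, define
\[
N=m+\sum_{u\in A}S_u,\qquad U=m+|A|+\sum_{u\notin A}Z_u,\qquad\Phi(A)=\E(N/U),
\]
where the sums run over vertices. Note that $\E U=\mu+|A|w=\mu_A$ and $|1/U-1/m|\le n/m^2$. Replacing any other mask of $u\in A$ by the private pixel changes the metric by at least $0.01/m-n/m^2\ge0$. Each sure class scores at most one. Hence every $\bD$ that reports exactly the vertex classes in $A$ has $M(\bD)\le\Phi(A)$.

Conversely, use the private pixels for $A$ and the deterministic pixels for the sure classes. There are $5n/2$ random pixels, so the background scores at least $1-3n/m^2$. This prediction has $M\ge\Phi(A)-3n/m^3$.

\smallskip\noindent\textbf{Covariances.} The masks of nonadjacent vertices are independent. Adjacent vertices $u,u'$ share one pixel, and their masks are independent given its label $L$. We have
\[
\E(1-Z_u\mid L)=0.81(1-\theta)\big(1-\mb 1(L=u)\big),\qquad
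\E(S_u\mid L)=\text{const}-\theta D\,\mb 1(L=u),
\]
where $D=\E[\phi(W)-\phi(W+1)]\in(0,1/2]$ for $W\sim\Bin(2,0.1)$. The indicators of $L=u$ and $L=u'$ have covariance $-0.01$. Therefore
\[
\kappa:=-\Cov(Z_u,Z_{u'})=0.006561(1-\theta)^2,\qquad
\kappa':=\Cov(S_u,Z_{u'})=0.0081\,\theta(1-\theta)D,
\]
and
\[
\kappa-\kappa'=0.0081(1-\theta)\big[0.81(1-\theta)-\theta D\big]\ge0.0081\cdot0.5\cdot0.155>1/2000 .
\]
Put $\beta=w(1-w)-3\kappa\in(0,1/4)$. The complement of $A$ spans $\big(3(n-|A|)-\cut(A)\big)/2$ edges, so
\begin{equation}\label{eq:cov}
\Var U=(n-|A|)\beta+\kappa\cut(A),\qquad\Cov(N,U)=\kappa'\cut(A).
\end{equation}

\smallskip\noindent\textbf{Choice of $\theta$.} We tune $\theta$ so that the terms in $|A|$ cancel. Put $\lambda=m/\mu\in[0.99,1]$ and $\xi(\theta)=v-\lambda w-\beta/m$. Since $m\ge400$,
\[
\xi(2/5)\le0.4-0.99\cdot0.4374<0,\qquad \xi(1/2)\ge0.5/1.3-0.3645-1/1600>0 .
\]
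The function $\xi$ is rational, with rational coefficients and derivative $O(1)$ on this interval. Bisection finds in polynomial time a dyadic $\theta$ with $O(\log m)$ bits and $|\xi(\theta)|\le1/m^2$. Since $\mu_A\in[m,m+n]$, for this $\theta$ we have
\[
\frac{\E N}{\mu_A}=\lambda+\frac{|A|(v-\lambda w)}{\mu_A}=\lambda+\frac{|A|\beta}{m^2}+O\Big(\frac{n^2}{m^3}\Big).
\]
Both quantities in \eqref{eq:cov} are $O(n)$, and $N/U=1+O(n/m)$ for every outcome. Substituting in \eqref{eq:expand} gives, uniformly in $A$,
\[
\Phi(A)=\lambda+\frac{n\beta+(\kappa-\kappa')\cut(A)}{m^2}+O\Big(\frac{n^2}{m^3}\Big).
\]

\smallskip\noindent\textbf{Conclusion.} Let $A^*$ be a maximum cut. Suppose $\bD$ has excess risk at most $c/\mu\le c/m$, and reports the vertex set $A$. Then $\Phi(A)\ge\Phi(A^*)-3n/m^3-c/m$. Hence, for an absolute constant $C_1$,
\[
\cut(A^*)-\cut(A)\le2000\,(cC+C_1/C)\,n .
\]
A maximum cut contains at least half of the edges, so $\cut(A^*)\ge3n/4$. Choose $C$ large and then $c$ small, so that the right side is at most $3\epsilon_0n/4$. Then $A$ is a $(1-\epsilon_0)$-approximate cut. The instance has polynomial size and $\mu\ge100n$, which completes the proof. \hfill$\square$

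\subsection{Proof of Lemma \ref{lem:classwise}}
Let each mask have only one pixel that can be foreground. Give class 1 probability one and the other classes probability $\epsilon>0$. Unsmoothed \textit{mRankDice} reports every class and scores $(1+(K-1)\epsilon)/K$. Reporting only class 1 scores at least $(1-\epsilon)^{K-1}$. Letting $\epsilon\to0$ proves the first claim.

For the second, call a class \emph{active} if the method reports it when its pixel has probability $1/5$. Suppose at least $5n$ classes are active. Give probability $1/5$ to $5n$ of them, probability one to $3n$ other classes, and zero to the rest. The method's denominator is at least $8n$, and its expected numerator is at most $4n$, so it scores at most $1/2$. By Jensen's inequality, reporting only the $3n$ certain classes scores at least $3/4$. Here $\mu=4n$.

Otherwise, give probability $1/5$ to $5n$ inactive classes and zero to the rest. The method scores zero, while reporting those $5n$ classes scores $1/5$. Here $\mu=n$. \hfill$\square$

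\subsection{Proof of Lemma \ref{lem:fixed}}
Let $\lambda^*=\max_AV(A)/\mu_A>0$. Then $\sum_{k\in A}(v_k-\lambda^*w_k)\le\lambda^*\mu$ for all $A$, with equality for some $A$. The top set $A^\circ=\{k:v_k\ge\lambda^*w_k\}$ maximizes the left side, so it attains $\lambda^*$. By \eqref{eq:sandwich}, $F(A^\circ)\ge\lambda^*\ge\max F-1/\mu$.

For the converse, let $m=Cn$ for a large integer constant $C$. Take $n$ classes of each of two types $a$ and $b$, with
\[
w_a=\tfrac12,\quad w_b=\tfrac14,\qquad v_k=w_k\big(\tfrac12+\zeta_k/m\big),\qquad\zeta_a=0,\quad\zeta_b=\tfrac1{12}.
\]
Add $m'$ classes with absence probability zero and value $\lambda\mu/m'$, where $\mu=m'+5n/4$ and $\lambda=\frac12+\zeta/m$. We use two settings: $(m',\zeta)=(m,-13/48)$ and $(m',\zeta)=(3m,-1/16)$. All values are at least $1/8$. Lemma \ref{lem:realize} therefore realizes these classes in a fixed dimension $d$, with the same laws for types $a$ and $b$ in both settings.

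Adding the $m'$ certain classes to a set cannot decrease $F$. Let $A$ consist of them and a set $B$ of other classes. Then
\[
\frac{V(A)}{\mu_A}=\lambda+\sum_{k\in B}\frac{w_k(\zeta_k-\zeta)}{m\mu_A},\qquad
\frac{V(A)}{U_A}=\frac12+O\Big(\frac nm\Big),\qquad
\Var U_A=\frac{7n}{16}-\sum_{k\in B}w_k(1-w_k).
\]
Apply \eqref{eq:expand} with $N=V(A)$. With $F_0$ independent of $B$, and an absolute constant in the error term,
\[
F(A)=F_0+\frac1{mm'}\sum_{k\in B}w_k\Big[\zeta_k-\zeta-\frac{m(1-w_k)}{2m'}\Big]+O\Big(\frac{n^2}{m^3}\Big).
\]
In the first setting, the bracket equals $1/48$ for type $a$ and $-1/48$ for type $b$. In the second, the signs are reversed. Choose the setting in which the type ranked ahead has the negative sign. A top set contains either all $n$ classes of the negative type or none of the positive type. Compared with taking the certain classes and exactly the positive type, it loses at least $n/(576m^2)-O(n^2/m^3)$. For $C$ large and fixed, this is at least $c/m\ge c/\mu$. \hfill$\square$

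\subsection{Proof of Theorem \ref{thm:risk}}
Let $\widehat M$ be the metric under the estimated product law. Since $\widehat\bD$ maximizes $\widehat M$, we have $\cE(\widehat\bD)\le2\max_{\bD}|M(\bD)-\widehat M(\bD)|$. The score lies in $[0,1]$, so this is at most twice the total variation distance between the two joint laws. That distance is at most $\eta$. By Pinsker's inequality it is also at most $\sqrt{\mathrm{KL}/2}$, and the Kullback--Leibler divergence has mean $\cE_{\rm CE}$ over $\mb X$. Jensen's inequality gives the second bound.

It remains to show $\cE(\widehat\bD)\le5\eta/\mu$, which is trivial unless $\eta<\mu/5$. Replace the true laws by the estimates one class at a time. When class $k$ is replaced, put $\Gamma=\sum_{l\ne k}Z_l$. With the other masks fixed, the score varies with $\mb Y_k$ by at most $1/(1+\Gamma)$. Indeed, if $k$ is reported, only the numerator changes, by at most one. If it is not reported, only the denominator changes, by one, and the ratio is at most one. As in \citet{chao1972},
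\[
\E\frac1{1+\Gamma}=\int_0^1\E z^\Gamma\,dz\le\int_0^1e^{-(1-z)\E\Gamma}dz\le\frac2{1+\E\Gamma}\le\frac2{\mu-\eta}
\]
under each intermediate law. The total variation distances of the individual classes sum to at most $\eta$. Thus $|M-\widehat M|\le2\eta/(\mu-\eta)$, and $\cE(\widehat\bD)\le4\eta/(\mu-\eta)\le5\eta/\mu$. Finally, the population minimizer of a strictly proper loss has $\eta=0$ almost surely. \hfill$\square$

\section{Auxiliary lemmas}
\begin{lemma}\label{lem:key}
Suppose the classes are independent, $|A|\ge2$, $l\notin A$ and $0<w_l<1$. Then the ratio in \eqref{eq:rho} satisfies $\rho(A+l)-w_l>\rho(A)$.
\end{lemma}
\begin{proof}
Write $w=w_l$ and $T=U_{A+l}\ge3$, and put
\[
b_1=\E\frac1T,\qquad b_2=\E\frac1{T(T-1)},\qquad b_3=\E\frac1{T(T-1)(T-2)} .
\]
Since $U_A=T-(1-Z_l)$ with $Z_l$ independent of $T$, we have $g(A)=b_1+wb_2$ and $h(A)=b_2+2wb_3$. Therefore
\[
\rho(A+l)-w-\rho(A)=\frac{b_1-wb_2}{b_2}-\frac{b_1+wb_2}{b_2+2wb_3}
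=\frac{2w\big[b_3(b_1-wb_2)-b_2^2\big]}{b_2(b_2+2wb_3)} .
\]
By $w<1$ and the Cauchy--Schwarz inequality,
\[
b_3(b_1-wb_2)>b_3(b_1-b_2)=\E\frac1{T(T-1)(T-2)}\cdot\E\frac{T-2}{T(T-1)}\ge b_2^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:realize}
Let $0\le w<1$ and $\epsilon>0$. For all sufficiently large $d$, every $v\in[\epsilon,1-w]$ is the value of a mask with $d$ independent pixels and absence probability $w$.
\end{lemma}
\begin{proof}
The value is continuous in the probability vector $\mb p$, and equals $1-w$ at $(1-w,0,\dots,0)$. It suffices to connect this vector to one of value at most $\epsilon$, keeping $w$ fixed. IoU is at most Dice, so we bound Dice.

For $w>0$, the vectors with $\prod_j(1-p_j)=w$ form a simplex in the coordinates $-\log(1-p_j)$. Since $s(\mb y,\bd)\le2\mb y^\intercal\bd/\|\bd\|_1$, the constant vector has value at most $2(1-w^{1/d})$, which tends to zero.

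For $w=0$, use $\mb p=(1,z,\dots,z)$ with $0\le z\le d^{-1/2}$. The first pixel contributes at most $2\E(1/\|\mb Y\|_1)\le2/(dz)$ to the expected Dice, and the other pixels contribute at most $2z$. At $z=d^{-1/2}$, the value is at most $4/\sqrt d$.
\end{proof}

\end{document}
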